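# The realized copula of rough volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the empirical copula of two latent spot variances can be recovered from $n$ noise-free returns on a fixed time interval. The variances are smooth, jointly nondegenerate functions of the solution to a stochastic Volterra equation with unknown smooth coefficients. Their Hurst indices $H_1,H_2\in(0,1/2]$ are also unknown. Leverage is allowed, as are price jumps of activity below $1/2$. We construct an estimator that extrapolates realized distribution functions across sampling frequencies. If its fixed extrapolation order is large enough, its $L^2$ error is of order $n^{-(1+H)/(2+4H)}$, where $H=H_1\vee H_2$. No estimator has a faster rate, even in a fully known log-normal model. Roughness therefore makes the copula easier to estimate: the optimal exponent rises from $3/8$ toward the parametric value $1/2$ as $H$ falls from $1/2$ toward zero.

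**JEL Classification:** C14; C32; C58.

**Keywords:** Copula; high-frequency data; occupation measure; optimal rate; rough volatility; stochastic Volterra equation.

## 1 Introduction

Whether the volatilities of different assets rise together matters for hedging, for multi-asset derivatives, and for systemic risk. A copula describes this dependence without reference to the marginal laws. Christensen, Liu, Liu and Potiron (2026) brought the idea to high-frequency data. They define the empirical copula of volatility as the copula of the occupation measure of two spot variances, and they estimate it by ranking local realized variances.

Spot variance is latent, and the error bounds in this literature are inherited from the error in recovering its path. With semimartingale volatility, the bounds of Christensen et al. (2026) and Li, Todorov and Tauchen (2013) are at best $n^{-1/4+\iota}$, for any $\iota>0$. The latter paper leaves optimality open. The outlook appears worse if volatility is rough, with Hurst index $H$ near $0.1$ (Gatheral, Jaisson and Rosenbaum, 2018). A local realized variance then converges only at rate $n^{-H/(2H+1)}$. Christensen, Thyrsgaard and Veliyev (2019), who also allow microstructure noise, bound the error in the marginal distribution by $n^{-H/(4H+2)+\iota}$. Both exponents vanish as $H\to0$. Christensen et al. (2026) exclude rough volatility from their rate theory and leave it for future work.

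Our starting point is that an irregular path has a regular occupation measure (Geman and Horowitz, 1980). We show that this effect outweighs the loss of local precision. We work on a fixed interval, without microstructure noise, in a smooth and nondegenerate Volterra model, and we make three contributions.

First, we estimate the empirical copula in $L^2$ at the rate
$$\epsilon_n=n^{-\frac{1+H}{2+4H}},\qquad H=H_1\vee H_2, \tag{1.1}$$
with no logarithmic loss. At $H=0.1$ the exponent is $0.458$, compared with $0.083$ for the spot variance.

Second, the estimator needs neither the Hurst indices nor the model coefficients. Its windows are chosen from the data, and a convex program removes bias terms whose exponents are unknown. The user supplies a jump threshold and an upper bound on the number of exponents.

Third, we prove a matching lower bound for every pair $(H_1,H_2)$. Hence it is the *smoother* of the two volatilities that limits the accuracy.

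The closest earlier results concern other targets or other data. Ngo and Ogawa (2011) and Altmeyer (2021) study occupation functionals of directly observed processes, and we borrow the latter's use of the Fourier domain. Jacod and Rosenbaum (2013) and Li, Liu and Xiu (2019) debias smooth functionals of semimartingale volatility. Chong et al. (2024) estimate $H$ itself at a rate that also improves with roughness. The last two papers combine several window sizes, as we do. We must also vary the sampling interval, because rough volatility moves appreciably within a single return.

Our choice of weights adapts the filtering idea of Juditsky and Nemirovski (2009). The proofs draw on stochastic sewing (Lê, 2020), on freezing coefficients (Fournier and Printems, 2010; Friesen, 2024), and on local expansions in the spirit of Bayer et al. (2020). The main new step is Lemma 5, which shows that conditional means of these expansions are, up to a negligible error, finite sums of powers of the window length.

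Section 2 presents the model and Section 3 the estimator. Section 4 states the assumptions and results. Section 5 concludes. Proofs are in the Appendix.

## 2 The setting

We normalize the time span to $[0,1]$. Let $B$ be a multivariate standard Brownian motion on $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$. Two log-prices $X^1,X^2$ and a continuous adapted factor process $Z=(Z^1,\dots,Z^d)$ satisfy
$$X^a_t=X^a_0+\int_0^t\sigma_a(Z_s)(dB_s+\theta_s\,ds)+J^a_t, \tag{2.1}$$
$$Z^j_t=z^j_t+\int_0^tK_j(t-s)\gamma_j(Z_s)(dB_s+\theta_s\,ds). \tag{2.2}$$
Here $K_j(x)=x^{\eta_j-1/2}1_{\{x>0\}}$ with $\eta_j\in(0,1/2]$. The coefficients $\sigma_a,\gamma_j$ are row vectors, $\theta$ is progressively measurable, and $J^a$ is a jump process. The spot variance is $V^a_t=v_a(Z_t)$, where $v_a=|\sigma_a|^2$.

The system allows leverage, volatility spillovers, stochastic correlation and stochastic volatility of volatility. Taking $Z^j_t=t$ as a factor gives a smooth intraday pattern. If the rows $\sigma_a$ and the nonzero rows $\gamma_j$ are linearly independent, any locally bounded drifts in the corresponding equations can be written through $\theta$.

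The empirical distribution function of volatility is
$$F(x_1,x_2)=\int_0^11_{\{V^1_t\le x_1,\,V^2_t\le x_2\}}\,dt,$$
with margins $F^1,F^2$. Our target is the empirical copula of Christensen et al. (2026),
$$C(u,v)=\int_0^11_{\{F^1(V^1_t)\le u,\,F^2(V^2_t)\le v\}}\,dt.$$

For copulas we use the norm of $L^2([0,1]^2)$. For distribution functions, $\|\cdot\|$ denotes the norm of $L^2(\pi\otimes\pi)$, where $\pi(dx)=e^{-x}dx+\delta_\infty(dx)$ on $[0,\infty]$. The atom at infinity makes this norm control the margins too.

## 3 High-frequency estimation

We observe both prices at the times $i\Delta$, $0\le i\le n$, where $\Delta=1/n$. The truncated realized variance from $k$ returns of length $\delta$ is
$$\hat V^a_t(k,\delta)=\frac1{k\delta}\sum_{i=1}^k\big(X^a_{t+i\delta}-X^a_{t+(i-1)\delta}\big)^21_{\{|X^a_{t+i\delta}-X^a_{t+(i-1)\delta}|\le\delta^\varpi\}}.$$
Fix an integer $N$, the extrapolation order. The estimator has four steps.

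**Step 1: windows.** Let $q_a(k)$ be the average of $|\hat V^a_{ik\Delta}(k,\Delta)-\hat V^a_{(i-1)k\Delta}(k,\Delta)|$ over $1\le i<\lfloor n/k\rfloor$. Let $k_a$ minimize $q_a(k)$ among powers of two $k\le\sqrt n$.

**Step 2: realized distribution functions.** For $0\le l\le N$ and $0\le m\le2N$, put
$$U^a_t(l,m)=\hat V^a_t(2^lk_a,2^m\Delta).$$
Let $\hat F_{l,m}$ be the empirical distribution function of the pairs $(U^1_{i\Delta}(l,m),U^2_{i\Delta}(l,m))$, $0\le i<n'$. Here $n'=n-8^N(k_1\vee k_2)$, which is positive for large $n$.

**Step 3: extrapolation.** Define fixed weights by $\sum_l\omega_lx^l=\prod_{i=1}^N(x-2^{-i})/(1-2^{-i})$. For $w\in\mathbb R^{N+1}$ with $\sum_mw_m=1$, set
$$\tilde F_i(w)=\sum_{l,m=0}^N\omega_lw_m\hat F_{l,m+i},\qquad0\le i\le N.$$
Let $\hat w$ be the minimizer, of least Euclidean norm, of the convex criterion
$$\max_{i\le N}\|\tilde F_i(w)-\tilde F_0(w)\|+\hat\epsilon\,|w|_1,\qquad\hat\epsilon=(k_1\vee k_2)^{1/4}n^{-1/2}. \tag{3.1}$$
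In words, we look for moderate weights under which the answer does not change when prices are sampled more sparsely.

**Step 4: the copula.** Enumerate the finite mixtures, with rational weights, of uniform laws on rational rectangles in $\mathbb R_+^2$. They are dense among distribution functions for $\|\cdot\|$. Let $\hat F$ be the first one whose distance to $\tilde F_0(\hat w)$ is within $1/n$ of the infimum. Our estimator $\hat C$ is the copula of $\hat F$.

## 4 Asymptotic theory

Let $O\subset\mathbb R^d$ be a product of open intervals, and let $\Omega_O$ be the event that $Z_t\in O$ for all $t\le1$. We need (2.1)–(2.2) only until $Z$ leaves $O$.

**Assumption 1.** *The functions $\sigma_a,\gamma_j$ are $C^\infty$ on $O$, and $\int_0^t|\theta_s|^2ds<\infty$ before $Z$ leaves $O$. Each curve $z^j$ is continuous and $\mathcal F_0$-measurable. For every $p<\infty$ there is $M_p$ such that $\|z^j_t-z^j_s\|_{L^p(\mathbb P)}\le M_p(t^{\eta_j}-s^{\eta_j})$ for $s\le t\le1$.*

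Deterministic Lipschitz curves qualify. So does the contribution of the infinite past to a fractional Brownian motion of index $\eta_j$.

**Assumption 2.** *There are $H_1,H_2\in(0,1/2]$ such that $v_a$ does not depend on the factors with $\eta_j<H_a$. At every point of $O$, both $v_a$ are positive and the vectors*
$$g_a=\sum_{j:\,\eta_j=H_a}(\partial_jv_a)\gamma_j,\qquad a=1,2,$$
*are linearly independent.*

Thus $V^a$ has Hurst index $H_a$, and the leading shocks to the two variances are not perfectly correlated. Examples are pairs of rough Bergomi models with smooth positive forward variance curves, and pairs of rough or classical Heston models, provided the four Brownian drivers have a nonsingular correlation matrix. In the Heston cases, $\Omega_O$ is the event that both variances stay positive.

**Assumption 3.** *For some $r\in(0,1/2)$, each $J^a$ is the sum of its jumps, and $\sum_{t\le1}|J^a_t-J^a_{t-}|^r<\infty$ almost surely. Moreover, $3/(8-4r)\le\varpi<1/2$.*

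This is the range of jump activity in which the earlier bounds reach $n^{-1/4+\iota}$.

Let $\Lambda$ be the finite set of numbers in $(0,1)$ that are sums of the $\eta_j$, with repetition allowed. If all factors have index $H$, then $|\Lambda|<1/H$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $N\ge|\Lambda|$. With $\epsilon_n$ as in (1.1), and in restriction to $\Omega_O$,*
$$\|\hat F-F\|=O_{\mathbb P}(\epsilon_n)\qquad\text{and}\qquad\|\hat C-C\|_{L^2([0,1]^2)}=O_{\mathbb P}(\epsilon_n).$$

A heuristic explains the rate. Windows of length $h=n^{-1/(2H+1)}$ locate the variance to within $h^H$. About $h^{H-1}$ windows lie that close to a given level, and each can be misclassified at a cost of $h$. Centered and uncorrelated errors would add up to $h^{(1+H)/2}=\epsilon_n$. The errors are not centered, however, and a bias of order $h^{2H}$ already exceeds $\epsilon_n$ when $H<1/3$. The next result says that the whole bias can be removed.

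**Proposition 1.** *Under the conditions of Theorem 1, replace Step 1 by deterministic $k_a\asymp n^{2H_a/(2H_a+1)}$. Define $w^*$ by $\sum_mw^*_mx^m=\prod_{\beta\in\Lambda}(x-2^\beta)/(1-2^\beta)$. Then, in restriction to $\Omega_O$,*
$$\max_{i\le N}\|\tilde F_i(w^*)-F\|=O_{\mathbb P}(\epsilon_n).$$

The weights $w^*$ are infeasible. The program (3.1) matches their rate without having to identify them.

### 4.1 Optimality

**Theorem 2.** *Fix $H_1,H_2\in(0,1/2]$. Let $X^a_t=\int_0^te^{Z^a_s/2}dW^a_s$ and $Z^a_t=\int_0^t(t-s)^{H_a-1/2}dB^a_s$, with four independent Brownian motions. There is $c>0$ such that, for all large $n$ and every estimator $\tilde C$ based on the observed prices,*
$$\mathbb P\big(\|\tilde C-C\|_{L^1([0,1]^2)}\ge c\,\epsilon_n\big)\ge c.$$

This model satisfies our assumptions with $O=\mathbb R^2$, and the $L^2$ norm dominates the $L^1$ norm. The rate in Theorem 1 is therefore optimal. Since the model in Theorem 2 is fully known, the unknown dynamics, leverage and Hurst indices cost nothing in the rate.

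## 5 Conclusion

In smooth and nondegenerate Volterra models observed without noise on a fixed interval, the optimal $L^2$ rate for the empirical copula of volatility is $n^{-(1+H)/(2+4H)}$. It improves with roughness, although the accuracy of the spot estimates deteriorates.

Our assumptions are not weaker than those of Christensen et al. (2026) in every respect. We exclude volatility jumps and require a smooth factor structure. We do not prove a central limit theorem or an optimal rate in the uniform norm. The result is also asymptotic: the longest window is $8^N$ times the basic one, so small Hurst indices call for a more economical design in practice. We report no numerical evidence.

## A Appendix

We write $\mathbb E_t$ for $\mathbb E[\,\cdot\mid\mathcal F_t]$, $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm, $\eta=\min_j\eta_j$, and $\underline t=\Delta\lfloor t/\Delta\rfloor$. The notation $Y=O(x)$ means $\|Y\|_p\lesssim x$ for every $p<\infty$. Implied constants never depend on $n$, times, lags or frequencies. Note that $N\ge|\Lambda|$ gives $(N+1)\eta\ge1$.

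We first localize. Let $\chi:\mathbb R^d\to[0,1]$ be smooth with compact support in $O$. Stop when $\chi(Z)$ falls below one or $\int|\theta|^2ds$ reaches a given level. As $\{\chi=1\}$ and the level increase, the events on which no stopping occurs exhaust $\Omega_O$. Girsanov's theorem removes the stopped drift by an equivalent change of measure. This affects neither $O_{\mathbb P}$ statements nor the law on $\mathcal F_0$.

Next, compose $\sigma_a,\gamma_j$ with a $C_b^\infty$ map that acts coordinate by coordinate, equals the identity near $\operatorname{supp}\chi$, and has relatively compact range in $O$. The resulting Lipschitz equation has a unique continuous solution, which agrees with $Z$ until the stopping time. It therefore suffices to prove the upper bounds on $\Omega_\chi=\{\chi(Z_t)=1\text{ for all }t\le1\}$ under the following condition.

**Assumption B.** *We have $\theta=0$ and $\sigma_a,\gamma_j\in C_b^\infty(\mathbb R^d)$. The first requirement of Assumption 2 holds everywhere, and the second holds on $\operatorname{supp}\chi$.*

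We extend the solution beyond time one with $z_t=z_{t\wedge1}$. The Burkholder–Davis–Gundy (BDG) inequality gives $Z^j_t-Z^j_s=O(|t-s|^{\eta_j})$.

Until part (2) of the proof of Proposition 1, there are no jumps and no truncation. The $k_a$ are deterministic as in that proposition, and the assets are labeled so that $k_1\le k_2$. With $h_a=k_a\Delta$,
$$k_a^{-1/2}\asymp h_a^{H_a},\qquad h_a\lesssim n^{-1/2}\le\epsilon_n,\qquad h_a^{1+H_a}\lesssim\epsilon_n^2.$$

For $u=k\delta$, Itô's formula gives
$$\hat V^a_t(k,\delta)=\frac1u\int_t^{t+u}V^a_s\,ds+\mathcal M\big(\sigma_a(Z),\sigma_a(Z)\big), \tag{A.1}$$
where
$$\mathcal M(\phi,\psi)=\frac2u\sum_{i=0}^{k-1}\int_{t+i\delta}^{t+(i+1)\delta}\Big(\int_{t+i\delta}^s\phi\,dB\Big)\psi_s\,dB_s.$$
By BDG, $\|\mathcal M(\phi,\psi)\|_p\lesssim k^{-1/2}\sup_s\|\phi_s\|_{2p}\sup_s\|\psi_s\|_{2p}$ for $p\ge2$. In particular, $\hat V^a_t-V^a_t=O(u^{H_a}+k^{-1/2})$. For fixed $y$, the variable $\mathcal N_a(y)=\mathcal M(\sigma_a(y),\sigma_a(y))$ is an average of $k$ centered i.i.d. terms. It lies in the second Wiener chaos and has variance $2v_a(y)^2/k$.

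For $s\ge t_0$, let $\Theta^j_s=z^j_s+\int_0^{t_0}K_j(s-x)\gamma_j(Z_x)dB_x$. Suppose that $0\le t-t_0\le\tau$ and $u\le\tau$. Linearizing $v_a$ and freezing $\gamma_j,\sigma_a$ at $Z_{t_0}$ in (A.1) gives
$$\hat V^a_t(k,\delta)=\mu_a+\int_{t_0}^{t+u}\varphi_a\,dB+\mathcal N_a(Z_{t_0})+O\big(\tau^\eta(\tau^{H_a}+k^{-1/2})\big). \tag{A.2}$$
Here $\mu_a$ is $\mathcal F_{t_0}$-measurable and
$$\varphi_a(x)=\sum_j(\partial_jv_a\,\gamma_j)(Z_{t_0})\,\frac1u\int_t^{t+u}K_j(s-x)\,ds.$$
The terms with $\eta_j=H_a$ add up to $g_a(Z_{t_0})$ times a scalar kernel that is $\gtrsim\tau^{H_a-1/2}$ on $[t_0,t+u/2)$. The other terms have $L^2(dx)$ norm $o(\tau^{H_a})$ as $\tau\to0$. The same statements hold for $V^a_t$, with $u=0$, kernels $K_j(t-x)$, and without $\mathcal N_a$ and $k^{-1/2}$.

### A.1 Three estimates

**Lemma 1.** *Let $h\le1$ and $\vartheta>1/2$. Suppose that $D_t$ is $\mathcal F_{t+Mh}$-measurable for a constant $M$, that $\|D_t\|_2\le\varrho$, and that $\|\mathbb E_{t-\tau}D_t\|_2\le\varrho(h/\tau)^\vartheta$ for $h\le\tau\le t$. Then $\|\int_0^{t_1}D_t\,dt\|_2\lesssim\varrho\sqrt h$ for $t_1\le1$. If $h\ge\Delta$, the same holds for $D_{\underline t}$.*

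*Proof.* Put $D^\tau_t=1_{\{t\ge\tau\}}\mathbb E_{t-\tau}D_t$. Then $D_t=(D_t-D^h_t)+\sum_\tau(D^\tau_t-D^{2\tau}_t)$, where $\tau=h,2h,4h,\dots$. For $t\ge2\tau$, the summand at $\tau$ is $\mathcal F_{t-\tau}$-measurable and centered given $\mathcal F_{t-2\tau}$. Its values at times more than $\tau$ apart are thus orthogonal. Using Minkowski's inequality on $t<2\tau$, its integral has norm $\lesssim\varrho\sqrt\tau(h/\tau)^\vartheta$. These bounds sum to a multiple of $\varrho\sqrt h$. The first term is treated in the same way. Finally, $D_{\underline t}$ satisfies the hypotheses with $2h$ in place of $h$. ∎

For $\xi\in\mathbb R^2$, let $\lambda=\min(1,|\xi_1|^{-1/H_1},|\xi_2|^{-1/H_2})$. This is the time scale on which $e^{\mathrm i\xi\cdot V_t}$ oscillates.

**Lemma 2.** *Let each component $U^a$ of $U$ be either $V^a_t$ or some $U^a_t(l,m)$. Let $\bar h$ be the longest window used, and assume $|\xi|\le n$ unless $\bar h=0$. For every $A>0$ and $0<\tau\le t\le1$,*
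$$\big\|\mathbb E_{t-\tau}[\chi(Z_t)e^{\mathrm i\xi\cdot U}]\big\|_2\lesssim\big((\lambda\vee\bar h)/\tau\big)^A.$$

*Proof.* Put $\bar\lambda=\lambda\vee\bar h$, and note that $|\xi|\lesssim\bar\lambda^{-2}$. We may assume that $\bar\lambda$ is small and $\tau\ge\bar\lambda$. It suffices to prove, for small $\tau\ge\bar\lambda$ and every $A$, the bound
$$(\lambda/\tau)^A+(1+|\xi|)\tau^A. \tag{A.3}$$
Indeed, the norm is nonincreasing in $\tau$, so we can apply (A.3) at $\tau\wedge\bar\lambda^{1/2}$ with $2A+4$ in place of $A$.

Let $t_0=t-\tau$, and let $\mathcal T$ denote the Taylor polynomial of degree $M$ at $Z_{t_0}$. Start from $Z^{(0)}=Z_{t_0}$ and iterate
$$Z^{(i+1),j}_s=\Theta^j_s+\int_{t_0}^sK_j(s-x)\,\mathcal T\gamma_j(Z^{(i)}_x)\,dB_x.$$
By BDG and induction, $Z_s-Z^{(i)}_s=O(\tau^{(i+1)\eta})$ for $i\le M$ and $s\le t+\tau$. Define $\tilde U$ like $U$, using $\mathcal T\sigma_a(Z^{(M)})$ or $\mathcal Tv_a(Z^{(M)})$, and put $P=\mathcal T\chi(Z^{(M)}_t)$. For large $M$,
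$$\chi(Z_t)e^{\mathrm i\xi\cdot U}=Pe^{\mathrm i\xi\cdot\tilde U}+O\big((1+|\xi|)\tau^A\big).$$
Given $\mathcal F_{t_0}$, both $P$ and $\tilde U$ lie in a fixed finite sum of Wiener chaoses. Moreover, $P=0$ unless $Z_{t_0}\in\operatorname{supp}\chi$, so we work on that event.

Write $\int_{t_0}^t(\xi_1\varphi_1+\xi_2\varphi_2)dB=SG$, where $G$ is conditionally standard normal and $S$ is the conditional standard deviation. Linear independence of $g_1,g_2$ gives, for small $\tau$,
$$S\gtrsim|\xi_1|\tau^{H_1}+|\xi_2|\tau^{H_2}\ge(\tau/\lambda)^\eta.$$
Let $\mathcal H$ be generated by $\mathcal F_{t_0}$ and the Wiener integrals after $t_0$ that are conditionally orthogonal to $G$. By (A.2), $\xi\cdot\tilde U$ equals an $\mathcal H$-measurable term plus $S(G+Q)$, where $Q=O(\tau^\eta)$ lies in a finite sum of chaoses. Hence $P$ and $Q$ are polynomials in $G$ of bounded degree with $\mathcal H$-measurable coefficients. Projection on Hermite polynomials shows that these coefficients are $O(1)$ and $O(\tau^\eta)$, respectively.

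Outside an event of probability smaller than any power of $\tau$, the coefficients of $Q$ are at most $\tau^{\eta/2}$. For small $c>0$, all derivatives of $Q$ are then at most $1/2$ on $|G|\le2\tau^{-c}$. Inserting a smooth cutoff to this range costs $O(\tau^A)$. The phase $G+Q(G)$ now has derivative at least $1/2$ and bounded higher derivatives. Repeated integration by parts in $G$ bounds the conditional expectation given $\mathcal H$ by any negative power of $S$, times $O(1)$. This proves (A.3). ∎

Let $\mathcal A_\tau$ denote the families of functions with $\sup|\partial^\nu f|\lesssim\tau^{-\sum_j\nu_j\eta_j}$ for every multi-index $\nu$. Since $v_a$ involves only factors with $\eta_j\ge H_a$,
$$f_\xi:=\chi\,e^{\mathrm i(\xi_1v_1+\xi_2v_2)}\in\mathcal A_\tau\qquad\text{whenever }\tau\le\lambda.$$

**Lemma 3.** *If $f\in\mathcal A_\tau$ and $2u\le\tau\le t\le1$, then $\|\mathbb E_{t-\tau}[f(Z_t)-f(Z_{t-u})]\|_2\lesssim u/\tau$.*

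*Proof.* Let $t_0=t-\tau$. For $\rho\in\{\tau,\tau-u\}$, solve on $[0,1]$
$$Y^{\rho,j}_s=\Theta^j_{t_0+\rho s}+\rho^{\eta_j}\int_0^sK_j(s-x)\gamma_j(Y^\rho_x)\,d\tilde B_x,$$
with the same independent Brownian motion $\tilde B$. By scaling, $Y^\rho_1$ has the law of $Z_{t_0+\rho}$ given $\mathcal F_{t_0}$. Assumption 1 and the bound $\|K_j'\|_{L^2(y,\infty)}\lesssim y^{\eta_j-1}$ give
$$\|\Theta^j_{t_0+y'}-\Theta^j_{t_0+y}\|_2\lesssim(y')^{\eta_j}-y^{\eta_j},\qquad y\le y'.$$
Thus both the inputs and the prefactors of the two equations differ by $\lesssim\tau^{\eta_j}u/\tau$. Gronwall's inequality for weakly singular kernels yields $\sup_s\|Y^\tau_s-Y^{\tau-u}_s\|_2\lesssim u/\tau$. Substituting back improves this to $\tau^{\eta_j}u/\tau$ in coordinate $j$. The bounds on $\partial_jf$ finish the proof. ∎

### A.2 Expansion of the bias

Enlarge $\mathcal F_0$ by an independent extension of $B$ to negative times. Let $\mathcal G_I$ be generated by the increments of $B$ on $I$. For a Borel functional $\Xi$ of $B$, write
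$$\Xi_{t,u}=\Xi\big(u^{-1/2}(B_{t+u\,\cdot}-B_t)\big),\qquad\Xi^{[L]}=\mathbb E[\Xi\mid\mathcal G_{[-L,\infty)}].$$

Fix $\kappa=14/15$. A *symbol of degree* $\alpha\in[0,\kappa)$ is a $\mathcal G_{(-\infty,1]}$-measurable $\Xi=O(1)$ such that
$$\Xi-\Xi^{[L]}=O(L^{\alpha-\kappa'}),\qquad L\ge1,$$
for every $\kappa'\in(\kappa,1)$. It is *backward* if it is $\mathcal G_{(-\infty,0]}$-measurable. To verify the condition, any $\mathcal G_{[-L,\infty)}$-measurable approximation may replace $\Xi^{[L]}$. We use three closure properties.

1. A product of symbols is a symbol whose degree is the sum of the degrees, if that sum is below $\kappa$. This follows from Hölder's inequality.
2. The variables $s^\alpha\Xi_{0,s}$, $0<s\le1$, are uniformly symbols of degree $\alpha$, by scaling. Their Lebesgue and Itô integrals are symbols as well, with the bounds supplied by Minkowski's inequality and BDG.
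3. Let $Y_R$, $R=1,2,4,\dots$, be $\mathcal G_{(-\infty,1]}$-measurable. Suppose that, for every $\kappa'\in(\kappa,1)$,
$$Y_R=O(R^{\alpha-\kappa'}),\qquad Y_R-Y_R^{[L]}=O(L^{\alpha-\kappa'})\quad\text{for }L\ge4R. \tag{A.4}$$
Then $\sum_RY_R$ is a symbol of degree $\alpha$. To see this, split the sum at $R=L/4$, and absorb the factor $\log L$ by increasing $\kappa'$.

**Lemma 4.** *For $t\le1$ and $0<u\le t/2$, the expansion*
$$Z^j_{t\pm u}-Z^j_t=\sum u^\alpha f(Z_t)\,\Xi_{t,u}+O\big(t^{\eta_j}(u/t)^\beta\big) \tag{A.5}$$
*holds with $\beta=\kappa$. The sum runs over finitely many triples $(\alpha,f,\Xi)$ that do not depend on $(t,u)$. Here $\alpha\in\Lambda\cap[\eta_j,\beta)$, $f\in C_b^\infty$, and $\Xi$ is a symbol of degree $\alpha$, backward for the minus sign.*

*Proof.* The statement holds for $\beta=\eta$ with an empty sum. We assume it for $\beta$ and prove it for $\beta'=(\beta+\eta)\wedge\kappa$. Taylor's formula and the hypothesis give, for $g\in C_b^\infty$,
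$$g(Z_{t\pm u})=\sum u^\alpha f(Z_t)\Xi_{t,u}+O\big((u/t)^\beta\big), \tag{A.6}$$
where $g(Z_t)$ is included as the term of degree zero. We may assume $u\le t/8$, since otherwise every term of (A.5) is $O(t^{\eta_j})$.

*Forward increment.* Let $\Gamma(x)=K_j(t+u-x)-K_j(t-x)$, so that
$$Z^j_{t+u}-Z^j_t=z^j_{t+u}-z^j_t+\int_0^{t+u}\Gamma(x)\gamma_j(Z_x)\,dB_x.$$
Put $I_1=[t-u,t+u]$ and $I_R=[t-Ru,t-Ru/2]$ for $R=2,4,\dots$. Then $\|\Gamma\|_{L^2(I_R)}\lesssim R^{-1}(Ru)^{\eta_j}$. We keep the intervals with $Ru\le t/8$. The rest of the integral and the increment of $z^j$ are $O(t^{\eta_j}u/t)$.

On $I_R$, use (A.6) to expand $\gamma_j(Z_x)$ forward from $s=t-Ru$. All integrands remain adapted, and the coefficients $f(Z_s)$ come out of the stochastic integral. Then expand these coefficients backward from $t$. The remainders from both operations are
$$O\big(R^{-1}(Ru)^{\eta_j}(Ru/t)^\beta\big)=O\big(R^{-1}t^{\eta_j}(Ru/t)^{\beta'}\big).$$
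As $\beta'<1$, they sum to $O(t^{\eta_j}(u/t)^{\beta'})$. Each remaining term is a $C_b^\infty$ function of $Z_t$, the same for all $R$, times
$$(Ru)^{\alpha'}\Xi'_{t,Ru}\int_{I_R}\Gamma(x)(x-s)^\alpha\,\Xi_{s,x-s}\,dB_x=u^{\bar\alpha}(Y_R)_{t,u}.$$
Here $\bar\alpha=\eta_j+\alpha+\alpha'$, the symbol $\Xi'$ is backward, and $Y_R$ is the left side evaluated at $(t,u)=(0,1)$. We have $Y_R=O(R^{\bar\alpha-1})$.

If $\bar\alpha\ge\beta'$, the term obeys the remainder bound above. Suppose that $\bar\alpha<\beta'$. For $L\ge4R$, replacing both symbols by their conditional expectations given $\mathcal G_{[-L,\infty)}$ changes $Y_R$ by
$$O\big(R^{\bar\alpha-1}(L/R)^{\bar\alpha-\kappa'}\big)=O(L^{\bar\alpha-\kappa'}).$$
Hence (A.4) holds, and the sum of $Y_R$ over *all* $R$ is a symbol of degree $\bar\alpha$. The added terms, with $Ru>t/8$, contribute $O(t^{\bar\alpha}u/t)$. This proves the forward expansion.

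*Backward increment.* Apply the forward expansion at time $t-u$. Its terms are $u^\alpha f(Z_{t-u})(\Xi_{-1,1})_{t,u}$, and $\Xi_{-1,1}$ is a backward symbol. Expanding $f(Z_{t-u})$ by (A.6) costs $O(u^\alpha(u/t)^\beta)$. This is $O(t^{\eta_j}(u/t)^{\beta'})$ because $\alpha\ge\eta_j$. Products of degree at least $\beta'$ obey the same bound. ∎

Now fix $\tau\le t\le1$. Call a family indexed by $u\le\tau/2$ *expandable* if it equals
$$\sum(u/\tau)^\alpha f(Z_t)\,\Xi_{t,u}+O\big((u/\tau)^\kappa\big).$$
The sum is finite, $\alpha\in\{0\}\cup\Lambda$, $f\in\mathcal A_\tau$, and $\Xi$ is a symbol of degree $\alpha$. None of these may depend on $u$. Sums and products of expandable families are expandable.

By Lemma 4 and $\kappa>\eta_j$, the normalized increments $\tau^{-\eta_j}(Z^j_{t\pm u}-Z^j_t)$ are expandable. Taylor's formula in these increments shows that $f(Z_{t\pm u})-f(Z_t)$ is expandable, with positive degrees only, whenever $f$ satisfies the bounds defining $\mathcal A_\tau$ for all $\nu\ne0$.

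**Lemma 5.** *Let $f\in\mathcal A_\tau$, and let $\Xi$ be a symbol of degree $\alpha\in\Lambda$. There are $f_\beta\in\mathcal A_\tau$, not depending on $u$, such that for $u\le\tau/2$,*
$$\mathbb E_{t-\tau}\big[(u/\tau)^\alpha f(Z_t)\Xi_{t,u}\big]=\sum_{\beta\in\Lambda}(u/\tau)^\beta\,\mathbb E_{t-\tau}f_\beta(Z_t)+O\big((u/\tau)^\kappa\big).$$

*Proof.* We use downward induction on $\alpha$. Put $x=u/\tau$, and let $R_*$ be the largest power of two with $R_*x\le1/2$. Define
$$\Xi^{(R)}=\mathbb E[\Xi\mid\mathcal G_{(-\infty,-R]}],\qquad D_1=\Xi-\Xi^{(1)},\qquad D_R=\Xi^{(R/2)}-\Xi^{(R)}.$$
Since $\Xi^{[R]}$ is independent of $\mathcal G_{(-\infty,-R]}$, both $\Xi^{(R)}-\mathbb E\Xi$ and $D_R$ are $O(R^{\alpha-\kappa'})$. The two kinds of conditional expectation commute, so $D_R-D_R^{[L]}=O(L^{\alpha-\kappa'})$. Also,
$$x^\alpha\Xi=x^\alpha\mathbb E\Xi+x^\alpha\sum_{R\le R_*}D_R+O(x^\kappa).$$
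The first term has the required form.

The variable $(D_R)_{t,u}$ is centered given $\mathcal F_{t-Ru}$. In the term with index $R$, we may therefore replace $f(Z_t)$ by $f(Z_t)-f(Z_{t-Ru})$, which we expand. The remainders contribute
$$\sum_{R\le R_*}O\big(x^\alpha R^{\alpha-\kappa'}(Rx)^\kappa\big)=O(x^\kappa).$$
The other terms have the form $x^{\alpha+\beta}\tilde f(Z_t)\sum_{R\le R_*}(Y_R)_{t,u}$. Here $\tilde f\in\mathcal A_\tau$ and $Y_R=R^\beta\Xi'_{0,R}D_R$, with $\Xi'$ a backward symbol of degree $\beta>0$. We have $Y_R=O(R^{\alpha+\beta-\kappa'})$.

If $\alpha+\beta\ge\kappa$, such a term is $O(\sum_R(Rx)^\kappa R^{-\kappa'})=O(x^\kappa)$. This also starts the induction. Otherwise, for $L\ge4R$,
$$Y_R-Y_R^{[L]}=O\big(R^\beta L^{\alpha-\kappa'}+R^\alpha L^{\beta-\kappa'}\big)=O(L^{\alpha+\beta-\kappa'}).$$
By (A.4), $\sum_RY_R$ is a symbol of degree $\alpha+\beta$, and it does not depend on $u$. Completing the sum beyond $R_*$ costs $O(x^\kappa)$. The induction hypothesis applies to the completed term. ∎

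Fix $i\le N$. Let $\langle\cdot\rangle$ denote the sum over $l,m\le N$ with weights $\omega_lw^*_m$, in which $U^a=U^a_t(l,m+i)$. Define
$$D^1_t=\chi(Z_t)\big\langle e^{\mathrm i\xi_2V^2_t}(e^{\mathrm i\xi_1U^1}-e^{\mathrm i\xi_1V^1_t})\big\rangle,\qquad D^2_t=\chi(Z_t)\big\langle e^{\mathrm i\xi_1U^1}(e^{\mathrm i\xi_2U^2}-e^{\mathrm i\xi_2V^2_t})\big\rangle.$$
Then $D^a_t=O(\varrho_a)$, where $\varrho_a=1\wedge|\xi_a|h_a^{H_a}$.

**Lemma 6.** *For $h_a\le\tau\le\lambda\wedge t$, we have $\|\mathbb E_{t-\tau}D^a_t\|_2\lesssim|\xi_a|\tau^{H_a}(h_a/\tau)^\kappa$.*

*Proof.* We may assume $\tau\ge2\cdot8^Nh_a$. Fix $l$, and let $u=2^{l+m+i}h_a$ vary through $m$. For $b\le a$, put
$$S_b=\tau^{-H_b}(U^b-V^b_t)=O\big((u/\tau)^\eta\big).$$

Insert the forward expansions of $\tau^{-H_b}(V^b_s-V^b_t)$ and $\sigma_b(Z_s)$ into (A.1). After time is rescaled by $u$, the window and the grid of $U^b$ do not depend on $m$. The factor $\tau^{-H_b}(2^lk_b)^{-1/2}$ is bounded and does not depend on $m$ either. The closure properties and the bound on $\mathcal M$ therefore show that $S_b$ is expandable, uniformly in $k_1,k_2$. Its part of degree zero is $\tau^{-H_b}\mathcal N_b(Z_t)$.

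With $x_b=\xi_b\tau^{H_b}\in[-1,1]$, the summand of $D^a_t$ is
$$x_a\,f_\xi(Z_t)\,\frac{e^{\mathrm ix_aS_a}-1}{x_a}\prod_{b<a}e^{\mathrm ix_bS_b}.$$
Replace the last two factors by their joint Taylor polynomial of degree $N$ in the $S_b$. It has bounded coefficients and no constant term. The error in the summand is $O(|x_a|u/\tau)$, since $(N+1)\eta\ge1$. The summand is thus $x_a$ times an expandable family.

By Lemma 5, the terms of positive degree have conditional mean $\sum_{\beta\in\Lambda}2^{m\beta}A_\beta+O((h_a/\tau)^\kappa)$, where $A_\beta$ does not depend on $m$. The weights $w^*_m$ annihilate this sum.

The part of degree zero is a polynomial in the $\mathcal N_b(Z_t)$ without constant term. Its coefficients are $\mathcal F_t$-measurable and do not depend on $(l,m)$. Given $\mathcal F_t$, the $\mathcal N_b$ are averages of the first $2^lk_b$ terms of a centered bivariate i.i.d. sequence. Their joint cumulants of order $p\ge2$ are therefore proportional to $2^{-l(p-1)}$. Hence the conditional mean of this part is a polynomial in $2^{-l}$ of degree at most $N$, without constant term. The weights $\omega_l$ annihilate it. ∎

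### A.3 Proofs of the main results

**Proof of Proposition 1.**

(1) *Continuous prices.* If $\mu$ is a finite signed measure on a fixed square $[0,M]^2$, its distribution function and Fourier transform satisfy
$$\|F_\mu\|^2\lesssim\int_{\mathbb R^2}\frac{|\hat\mu(\xi)|^2}{(1+\xi_1^2)(1+\xi_2^2)}\,d\xi. \tag{A.7}$$
Indeed, for $\|\phi\|\le1$, the inner product of $F_\mu$ and $\phi$ is $\int g\,d\mu$, with $g(y)=\int1_{\{y\le x\}}\phi(x)\,(\pi\otimes\pi)(dx)$. Multiply $g$ by a smooth cutoff equal to one on the square. Then $g$, $\partial_1g$, $\partial_2g$ and $\partial_1\partial_2g$ are bounded in $L^2(\mathbb R^2)$. Plancherel's theorem and the Cauchy–Schwarz inequality give (A.7).

We take
$$\mu=\int_0^{n'\Delta}\big(\langle\delta_{U_{\underline t}}\rangle-\delta_{V_t}\big)\,dt.$$
Then $F_\mu$ differs from $\tilde F_i(w^*)-F$ uniformly by $\lesssim h_2\lesssim\epsilon_n$. The $v_a$ are bounded, and $\max_{t<n'\Delta}|U^a_{\underline t}-V^a_{\underline t}|\to0$ in probability by the moment bounds. So $\mu$ lives on a fixed square with probability tending to one. On $\Omega_\chi$,
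$$\hat\mu(\xi)=\int_0^{n'\Delta}\big(D^1_{\underline t}+D^2_{\underline t}+D^0_t\big)\,dt,\qquad D^0_t=f_\xi(Z_{\underline t})-f_\xi(Z_t).$$

Let $|\xi|\le n$. For $h_a\le\tau\le\lambda$ we have $|\xi_a|\tau^{H_a}\le1$, and so
$$|\xi_a|\tau^{H_a}\le(|\xi_a|\tau^{H_a})^{2/3}\le\varrho_a^{2/3}(\tau/h_a)^{1/3}.$$
Put $\lambda_a=\lambda\vee h_a$. Lemma 6, or the bound $D^a_t=O(\varrho_a)$ if $\lambda_a=h_a$, gives
$$\|\mathbb E_{t-\tau}D^a_t\|_2\lesssim\varrho_a^{2/3}(h_a/\tau)^{3/5},\qquad h_a\le\tau\le\lambda_a\wedge t.$$
For $\tau>\lambda_a$, the norm is at most its value at $\lambda_a$. By Lemma 2, it is also $\lesssim(\lambda_a/\tau)^6$. We take the geometric mean of these bounds with weights $9/10$ and $1/10$. Altogether,
$$\|\mathbb E_{t-\tau}D^a_t\|_2\lesssim\varrho_a^{3/5}(h_a/\tau)^{27/50},\qquad h_a\le\tau\le t.$$
With Lemma 3 in place of Lemma 6, the same argument bounds $\|\mathbb E_{t-\tau}D^0_t\|_2$ by a multiple of $(\Delta/\tau)^{27/50}$. Lemma 1 now yields
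$$\mathbb E\big[|\hat\mu(\xi)|^21_{\Omega_\chi}\big]\lesssim\Delta+\sum_ah_a\big(1\wedge|\xi_a|h_a^{H_a}\big)^{6/5}.$$
For $|\xi|>n$ we use that $\hat\mu$ is bounded. The expectation on $\Omega_\chi$ of the integral in (A.7) is therefore $\lesssim\Delta+\sum_ah_a^{1+H_a}\lesssim\epsilon_n^2$.

(2) *Jumps.* With probability tending to one, the continuous part $x$ of every return in use satisfies $|x|\le\delta^\varpi/2$. For any jump part $y$, considering $|y|\le\delta^\varpi/2$ and its complement gives
$$\big|(x+y)^21_{\{|x+y|\le\delta^\varpi\}}-x^2\big|\le2\delta^{(2-r)\varpi}|y|^r. \tag{A.8}$$
Fix $a,l,m$. Let $U_i$ be the jump-free statistic at time $i\Delta$, and $U_i+e_i$ the observed one. By (A.8), subadditivity of $|y|^r$ and Assumption 3,
$$\Delta\sum_i|e_i|=O_{\mathbb P}(\Delta^{3/4})=O_{\mathbb P}(\epsilon_n^{3/2}).$$
The change in $\hat F_{l,m}$ is controlled by the $L^2(dx)$ norm of $\Delta\sum_i1_{\{|x-U_i|\le|e_i|\}}$, summed over the two assets. The indices with $|e_i|>\epsilon_n$ contribute at most $(2/\epsilon_n)^{1/2}\Delta\sum_i|e_i|=O_{\mathbb P}(\epsilon_n)$.

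The other indices are dominated by $\Delta\sum_i1_{\{|x-U_i|\le\epsilon_n\}}$. For real $|\xi|\le n$, Lemmas 1 and 2 give
$$\mathbb E\Big|\Delta\sum_i\chi(Z_{i\Delta})e^{\mathrm i\xi U_i}\Big|^2\lesssim(1\wedge\xi^{-2})+h_a.$$
By Plancherel's theorem, the expected squared norm on $\Omega_\chi$ is at most a multiple of
$$\int\big((1\wedge\xi^{-2})+h_a\big)(\epsilon_n^2\wedge\xi^{-2})\,d\xi+\frac1n\lesssim\epsilon_n^2+h_a\epsilon_n+\frac1n\lesssim\epsilon_n^2.\qquad∎$$

**Proof of Theorem 1.** All statements are restricted to $\Omega_\chi$.

(1) *The windows.* Put $h=k\Delta$ and $\psi(k)=k^{-1/2}+h^{H_a}\ge n^{-1/4}$. By (A.8), jumps change $q_a(k)$ by $O_{\mathbb P}(n^{-3/4})$ uniformly in $k$, so we ignore them.

Apply (A.2) with $t_0=t=ih$ and $\tau=h$. Up to $O(h^\eta\psi(k))$, the $i$th difference in $q_a(k)$ is a variable $Y_i=O(\psi(k))$ that lies, given $\mathcal F_{ih}$, in the chaoses of order at most two. Its first and second chaos parts are orthogonal. Hence, for large $n$, its conditional variance is $\gtrsim\psi(k)^2$ on $\{Z_{ih}\in\operatorname{supp}\chi\}$. The $L^1$ and $L^2$ norms are equivalent on a finite sum of chaoses, so $\mathbb E_{ih}|Y_i|\ge c\,\psi(k)$ there.

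The average of the martingale differences $|Y_i|-\mathbb E_{ih}|Y_i|$ has $L^2$ norm $\lesssim\psi(k)\sqrt h$. Thus
$$q_a(k)/\psi(k)\ge c-R_k,\qquad\mathbb E|R_k|\lesssim n^{-\eta/2}.$$
A union bound over the $O(\log n)$ candidates shows that $q_a(k)\ge c\,\psi(k)/2$ for all of them, with probability tending to one.

Let $k_a^*$ be the largest power of two not exceeding $n^{2H_a/(2H_a+1)}$. Since $q_a(k_a^*)=O_{\mathbb P}(\psi(k_a^*))$, the minimizer satisfies $\psi(k_a)=O_{\mathbb P}(\psi(k_a^*))$. It follows that the integers $\log_2(k_a/k_a^*)$ are tight. With arbitrarily high probability, $(k_1,k_2)$ is then one of finitely many deterministic sequences. Proposition 1 therefore holds for the selected windows. Moreover, $\hat\epsilon/\epsilon_n$ and its inverse are tight.

(2) *The weights.* Let $e=\max_i\|\tilde F_i(w^*)-F\|=O_{\mathbb P}(\epsilon_n)$, and let $S(w)$ be the first term in (3.1). Then
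$$S(\hat w)+\hat\epsilon\,|\hat w|_1\le2e+\hat\epsilon\,|w^*|_1,$$
so $S(\hat w)=O_{\mathbb P}(\epsilon_n)$ and $|\hat w|_1=O_{\mathbb P}(1)$. Convolutions commute:
$$\sum_iw^*_i\tilde F_i(\hat w)=\sum_i\hat w_i\tilde F_i(w^*).$$
The left side is within $|w^*|_1S(\hat w)$ of $\tilde F_0(\hat w)$. The right side is within $|\hat w|_1e$ of $F$. Consequently,
$$\|\hat F-F\|\le2\|\tilde F_0(\hat w)-F\|+1/n=O_{\mathbb P}(\epsilon_n).$$

(3) *The copula.* We first show that each $F^a$ almost surely has a bounded density. If $H_a<1/2$, Lemmas 1 and 2 give
$$\Big\|\int_0^1\chi(Z_t)e^{\mathrm i\xi V^a_t}dt\Big\|_2\lesssim1\wedge|\xi|^{-1/(2H_a)},$$
which is integrable in $\xi$. If $H_a=1/2$, the relevant curves $z^j$ have finite variation by Assumption 1. Then $V^a$ is a continuous semimartingale with $d\langle V^a\rangle_t=|g_a(Z_t)|^2dt\ge c\,dt$. Its local time has compact support and is càdlàg in space (Revuz and Yor, 1999, Theorem VI.1.7), so it is bounded. The occupation formula gives the claim.

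In particular, $F(x,y)=C(F^1(x),F^2(y))$. Since $\hat C$ is 1-Lipschitz in each argument,
$$|\hat C-C|\big(F^1(x),F^2(y)\big)\le|\hat F-F|(x,y)+|\hat F^1-F^1|(x)+|\hat F^2-F^2|(y).$$
Square and integrate against $dF^1(x)\,dF^2(y)$. The densities are bounded and compactly supported. Hence $\|\hat C-C\|_{L^2}$ is at most $\|\hat F-F\|$ times a finite random variable that does not depend on $n$. ∎

**Proof of Theorem 2.** Label the assets so that $H=H_1$, and write $Z=Z^1$. We use an Assouad-type construction of two paths that are conditionally independent given the data and some side information.

(1) *Hidden signs.* Let $k=\lceil n^{2H/(2H+1)}\rceil$ and $h=k\Delta$, so that $kh^{2H}\asymp1$. Consider the blocks $I_i=[ih,(i+1)h]\subset[0,1/4]$. Take a nonzero smooth $\phi\ge0$ supported in $(0,1)$, and put $\phi_i(t)=h^H\phi(t/h-i)$.

The Cameron–Martin norm of $f=\sum_ia_i\phi_i$ is a constant times the $L^2$ norm of its fractional derivative of order $H+1/2$. By Plancherel's theorem and Hölder's inequality, it is
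$$\lesssim\|f\|_{L^2}^{1/2-H}\|f'\|_{L^2}^{1/2+H}\lesssim\Big(\sum_ia_i^2\Big)^{1/2}.$$
Scale $\phi$ so that the overall constant is at most one. Then the covariance of $Z$ dominates $\sum_i\phi_i\otimes\phi_i$, and we can realize
$$Z=Z^\circ+\sum_is_i\zeta_i\phi_i.$$
Here $Z^\circ$, the uniform signs $s_i$ and the absolute standard normals $\zeta_i$ are all independent.

Let $\mathcal D=\sigma(Z^\circ,(\zeta_i),Z^2)$. Draw $(s_i')$ as a conditionally independent copy of $(s_i)$ given $\mathcal D$ and the data. Let $Z'$ and $C'$ be the resulting path and copula. Jointly with the data, $C'$ has the same law as $C$.

The likelihood factorizes over blocks. Given $\mathcal D$, the variables $e_i=(s_i-s_i')/2$ are thus independent and symmetric. Let $p_\pm$ be the conditional densities of the returns in $I_i$ under $s_i=\pm1$. If $\zeta_i\le M$, their Kullback–Leibler divergence is $\lesssim kh^{2H}\lesssim1$. The inequality $\int p_+\wedge p_-\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6) gives
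$$\mathbb P(e_i\ne0\mid\mathcal D)=\int\frac{p_+p_-}{p_++p_-}\ge c_M>0. \tag{A.9}$$

(2) *The occupation measures differ.* Let $\Phi,\Phi'$ be the occupation distribution functions of $Z,Z'$. Then $\Phi'-\Phi=\sum_ie_id_i$, where
$$d_i(x)=\int_{I_i}1_{\{Z^\circ_t-\zeta_i\phi_i(t)\le x<Z^\circ_t+\zeta_i\phi_i(t)\}}\,dt,\qquad\int d_i\,dx=2\zeta_ih^{1+H}\int\phi.$$
Let $\nu$ be the occupation measure of $Z=Z^\circ$ on $[3/4,1]$, and put
$$Y=\int|\Phi-\Phi'|\,d\nu,\qquad\Sigma=\int\Big(\sum_{i:\,\zeta_i\le M}d_i^2\Big)^{1/2}d\nu.$$
Let $Y_0$ be defined like $Y$, using only the indices with $\zeta_i\le M$. By (A.9) and a comparison of second and fourth moments, $\mathbb E[Y_0\mid\mathcal D]\gtrsim\Sigma$. Minkowski's inequality gives $\mathbb E[Y_0^2\mid\mathcal D]\le\Sigma^2$. Given $\mathcal D$ and the $e_i$ in $Y_0$, symmetry of the other $e_i$ implies $Y\ge Y_0$ with probability at least $1/2$. The Paley–Zygmund inequality therefore yields
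$$\mathbb P(Y\ge c\,\Sigma\mid\mathcal D)\ge c. \tag{A.10}$$

We next bound $\Sigma$ from below. On any fixed interval, $Z$ has a continuous occupation density. This is classical for $H=1/2$. For $H<1/2$, it follows from $\mathbb E|\int e^{\mathrm i\xi Z_t}dt|^2\lesssim|\xi|^{-1/H}$, which holds because $\operatorname{var}(Z_t-Z_s)\gtrsim|t-s|^{2H}$.

The law of $Z$ has full support among continuous paths starting at zero. With positive probability, its range on $[3/4,1]$ lies in the interior of its range on $[0,1/4]$. By countability, there are $c_1>0$ and an interval $[x_1,x_2]$ such that the following hold together with probability $p_1>0$:

- the density of $\nu$ is at least $c_1$ on $[x_1-c_1,x_2+c_1]$;
- $Z$ spends time at least $c_1$ in $[x_1,x_2]$ during $[0,1/4]$;
- the density of $\Phi$ is at most $1/c_1$.

Call $I_i$ good if $1/M\le\zeta_i\le M$ and the oscillation of $Z$ on $I_i$ is at most $Mh^H$. The expected fraction of bad blocks tends to zero as $M\to\infty$, uniformly in $n$. Fix $M$ large. For large $n$, with probability at least $p_1/2$, the three properties hold and $Z$ visits $[x_1,x_2]$ on at least $c_1/(3h)$ good blocks.

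If such a block has $d_i(x)>0$, then $Z$ stays within a constant times $h^H$ of $x$ throughout $I_i$. By the third property, at most a constant times $h^{H-1}$ of these blocks have $d_i(x)>0$ for a given $x$. By the first, each satisfies $\int d_i\,d\nu\gtrsim h^{1+H}$. The Cauchy–Schwarz inequality gives
$$\Sigma\gtrsim h^{(1-H)/2}\,h^{-1}\,h^{1+H}\asymp\epsilon_n.$$
Together with (A.10), this shows that $\mathbb P(Y\ge c\,\epsilon_n)\ge c$ for some $c>0$.

(3) *The copulas differ.* Independently of the first asset, with positive probability,
$$\max_{[0,1/4]}Z^2<\min_{[1/2,5/8]}Z^2\le\max_{[1/2,5/8]}Z^2<\min_{[3/4,1]}Z^2.$$
On this event, for all $v$ in an interval of length at least $1/8$, the set $A_v=\{t:F^2(V^2_t)>v\}$ contains $[3/4,1]$ and misses $[0,1/4]$. In particular, $Z=Z'$ on $A_v$. We have
$$u-C(u,v)=\int_{A_v}1_{\{\Phi(Z_t)\le u\}}\,dt,$$
and the same identity for $C'$ with $\Phi'$. For each $u$, the sets $\{\Phi\le u\}$ and $\{\Phi'\le u\}$ are nested half-lines. Hence
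$$\int_0^1|C-C'|(u,v)\,du=\int_{A_v}|\Phi-\Phi'|(Z_t)\,dt\ge Y.$$
Thus $\|C-C'\|_{L^1}\ge Y/8\gtrsim\epsilon_n$ with probability bounded away from zero. Finally, $\|\tilde C-C\|_{L^1}$ and $\|\tilde C-C'\|_{L^1}$ have the same law, and their sum is at least $\|C-C'\|_{L^1}$. The theorem follows. ∎
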